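# Sharp Constants in Union-Free ϵ-Subdifferential Sum Formulas for Separable and Ridge Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ϵ-subdifferential of a sum of $n$ real-valued convex functions on $\mathbb R^m$ is a union of Minkowski sums. We determine by what factor the total tolerance must grow, in the worst case, for a single Minkowski sum to contain it. For separable functions the factor is exactly $\min\{n,2m\}$. For sums of convex ridge functions in $p$ prescribed, pairwise non-parallel directions of rank $r$, it is exactly $\min\{n,p+r\}$. If $n$ and the directions are arbitrary and the univariate losses have condition number at most $\kappa^2\ge4$, the factor is, up to absolute constants, $\log\kappa$ for $m=2$ and $\kappa^{1-2/m}(1+m/\log\kappa)$ for $m\ge3$.

## 1. Introduction

Consider convex functions $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$, their sum $f$, a point $x$ and a number $\epsilon>0$. The classical sum formula [6, Chapter XI] reads

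$$\partial_\epsilon f(x)=\bigcup\Big\{\sum_{i=1}^n\partial_{\epsilon_i}f_i(x):\ \epsilon_i\ge0,\ \sum_{i=1}^n\epsilon_i=\epsilon\Big\}.\tag{1}$$

Li and Jeyakumar [9] proved it, with no regularity condition, for extended-valued separable functions that are subdifferentiable throughout their domains. In deriving their optimality conditions [9, Theorem 4.3], they use it in the union-free form $\partial_\epsilon f(x)=\sum_i\partial_{\epsilon/n}f_i(x)$. This identity fails for $f_1(x)=x^2$ and $f_2=0$. Their theorem is unaffected, because it needs only

$$\partial_\epsilon f(x)\subseteq\sum_{i=1}^n\partial_\epsilon f_i(x)\subseteq\partial_{n\epsilon}f(x).\tag{2}$$

The inclusions (2) also underlie the ϵ-descent arguments of Rockafellar [13] and Bertsekas [1] in monotropic programming, and the zero duality gap criterion of Borwein, Burachik and Yao [2, Theorem 3.2]. In these works the loss grows linearly with $n$.

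We ask how far the union in (1) can be removed when unequal tolerances are allowed. Call $(\epsilon_1,\dots,\epsilon_n)\in\mathbb R^n_+$ *admissible* if

$$\partial_\epsilon f(x)\subseteq\sum_{i=1}^n\partial_{\epsilon_i}f_i(x).\tag{3}$$

The least value of $\sum_i\epsilon_i/\epsilon$ over admissible vectors is the *cost* of $(f_1,\dots,f_n;x,\epsilon)$. The tolerances may depend on $x$ and $\epsilon$, but one choice must serve every ϵ-subgradient. By (2), the cost is at most $n$.

A *ridge function* has the form $\varphi(\langle a,\cdot\rangle)$, where the *loss* $\varphi:\mathbb R\to\mathbb R$ is convex. Real-valued separable convex functions are the sums of ridge functions in the coordinate directions. We prove two main results.

* If the $f_i$ are sums of ridge functions in $p$ prescribed, pairwise non-parallel directions of rank $r$, the supremum of the cost is exactly $\min\{n,p+r\}$ (Theorem 3.2).
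* If $n$ and the directions are unrestricted and each loss has condition number at most $\kappa^2$, where $\kappa\ge2$, the supremum lies between two positive absolute multiples of

$$\Phi(m,\kappa)=\begin{cases}\log\kappa,&m=2,\\[2pt] \kappa^{1-2/m}\Big(1+\dfrac m{\log\kappa}\Big),&m\ge3\end{cases}\tag{4}$$

(Theorem 4.4). For $m\ge3$ this is also the order of the best factor that can replace $n$ in (2), whatever tolerances are used in the middle term (Theorem 5.2).

The second result rests on a sharp rank inequality for matrices whose positive and negative off-diagonal entries obey different bounds. For such matrices it improves the diagonal dominance bound of Fan and Hoffman [5].

Several ideas in the proofs come from elsewhere. The reduction to matrices combines leave-one-out sampling, as in Clarkson [3], with a minimax step like the one used for stable lotteries in [7]. The rank inequality uses a channel capacity argument of the kind found in sparse recovery [12], and the approximation theorem of Naszódi, Nazarov and Ryabogin [11]. Point configurations like those in our lower bound for $m\ge3$ occur in lower bounds for coresets [10, 14]. For the losses $|s|^q$ at $x=0$, the bound in Theorem 3.2(ii) can also be obtained from Lewis weights [8].

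Section 2 collects the tools. Section 3 treats prescribed directions, and Section 4 treats arbitrary directions. Section 5 draws the consequences for optimality conditions.

## 2. Preliminaries on ϵ-Subdifferentials and Ridge Functions

All functions are real-valued and convex. We write $s^\pm=\max\{\pm s,0\}$, and $\sigma_C$ for the support function of a set $C$. Logarithms are natural unless a base is shown. Dividing the $f_i$ by $\epsilon$, we assume in all proofs that $\epsilon=1$.

For $t\ge0$, the set $\partial_tf_i(x)=\{y:\langle y,z-x\rangle\le f_i(z)-f_i(x)+t\ \ \forall z\}$ is nonempty, compact and convex. Its support function is (see [6, Chapter XI])

$$\sigma_i(t,d)=\inf_{s>0}\frac{f_i(x+sd)-f_i(x)+t}{s},\tag{5}$$

which is concave, nondecreasing and continuous in $t\in[0,\infty)$. For $t\in\mathbb R^n_+$ put

$$Z(t)=\sum_i\partial_{t_i}f_i(x),\qquad \sigma(t,d)=\sum_i\sigma_i(t_i,d),$$

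and let $\Delta=\{s\in\mathbb R^n_+:\sum_is_i=1\}$. By (1), the vector $t$ is admissible if and only if

$$\sigma(t,d)\ge\max_{s\in\Delta}\sigma(s,d)\quad\text{for all }d\in\mathbb R^m.\tag{6}$$

In particular, the minimum defining the cost is attained.

If $f_i=\sum_lf_{il}$, then admissible tolerances $t_{il}$ for the family $(f_{il})$ give admissible tolerances $t_i=\sum_lt_{il}$ for $(f_i)$. Hence, when proving upper bounds independent of $n$ for sums of ridge functions, we may assume that each $f_i$ is a single ridge function $\varphi_i(\langle b_i,\cdot\rangle)$. In that case (5) gives

$$\partial_tf_i(x)=[\alpha_i(t),\beta_i(t)]\,b_i,\quad\text{where }[\alpha_i(t),\beta_i(t)]=\partial_t\varphi_i(\langle b_i,x\rangle).\tag{7}$$

Both $\beta_i$ and $-\alpha_i$ are concave and nondecreasing.

Let $\kappa\ge1$. We call such a ridge function *$\kappa$-balanced at $x$* if, whenever $0\le t'\le t$, each of the increments $\beta_i(t)-\beta_i(t')$ and $\alpha_i(t')-\alpha_i(t)$ is at most $\kappa$ times the other. For instance, a ridge function that is symmetric about $x$ up to an affine term is 1-balanced at $x$.

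A loss $\varphi$ has *condition number at most $\kappa^2$* if it is differentiable and, for some $\mu>0$, all difference quotients of $\varphi'$ lie in $[\mu,\kappa^2\mu]$.

**Lemma 2.1.** *A ridge function whose loss has condition number at most $\kappa^2$ is $\kappa$-balanced at every point.*

*Proof.* We may work at $0$ and assume $\varphi(0)=\varphi'(0)=0$. For $t>0$ we have $\varphi^*(\beta(t))=t$. Hence $\beta'(t)=1/s$, where $s>0$ solves $\varphi'(s)=\beta(t)$. Moreover,

$$t=\int_0^s(\varphi'(s)-\varphi'(u))\,du\in[\mu s^2/2,\ \kappa^2\mu s^2/2].$$

So $\beta'(t)$ lies between $\sqrt{\mu/(2t)}$ and $\kappa\sqrt{\mu/(2t)}$. The same holds for $-\alpha'(t)$, and integration gives the claim. □

**Lemma 2.2** (see [11]). *There is an absolute constant $A\ge1$ with the following property. If $P\subset\mathbb R^k$, $k\ge1$, is a convex body with centroid $g$ and $0<\gamma<1/2$, then some polytope $P'$ with at most $A^k\gamma^{-(k-1)/2}$ vertices satisfies $\gamma g+(1-\gamma)P\subseteq P'\subseteq P$.*

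## 3. Separable and Ridge Functions with Prescribed Directions

Fix nonzero, pairwise non-parallel vectors $a_1,\dots,a_p\in\mathbb R^m$ that span a space $V$ of dimension $r$.

**Lemma 3.1.**

(i) *Every finite set $W\subset\bigcup_l\mathbb Ra_l$ has a subset $W'$ with $|W'|\le p+r$ and $W\subseteq\sum_{w\in W'}[0,w]$.*

(ii) *There are $v_1,\dots,v_{p+r}\in\{\pm a_1,\dots,\pm a_p\}$ and $d_1,\dots,d_{p+r}\in\mathbb R^m$ such that $\langle v_j,d_j\rangle=1$ and $\langle v_i,d_j\rangle\le0$ for $i<j$.*

*Proof.* (i) Let $w_l$ and $w_l'$ be the longest members of $W\cup\{0\}$ on the two rays of $\mathbb Ra_l$, labelled so that $\|w_l\|\ge\|w'_l\|$. Among the $w_l'$, choose a basis of their span with largest absolute determinant. Let $W'$ consist of this basis and all nonzero $w_l$.

By Cramer's rule, every $w'_l$ is a combination of the basis with coefficients in $[-1,1]$. For each basis vector $w'_k$ we have $[-w'_k,w'_k]\subseteq[0,w_k]+[0,w'_k]$. Thus the convex set $\sum_{w\in W'}[0,w]$ contains every $w_l$ and every $w'_l$, and so contains $W$.

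(ii) A generic linear map to $\mathbb R^2$ sends the $a_l$ to pairwise non-parallel vectors with nonzero second coordinates. Choose the signs of the $a_l$ to make these coordinates positive, and order the vectors by the angles of their images. This gives $v_1,\dots,v_p$. Each lies outside the cone generated by its predecessors, and together they generate a pointed cone.

We append $r$ further vectors. Suppose that the cone generated so far has lineality space $L\ne V$, and that the vectors already appended lie in $L$. Its image in $V/L$ is a nonzero pointed polyhedral cone, generated by the images of $v_1,\dots,v_p$. Choose $v_l$ whose image spans an extreme ray, and append $-v_l$. This vector lies outside the old cone. Since the ray is exposed, the new cone has lineality space exactly $L+\mathbb Rv_l$. The step can therefore be made $r$ times. Farkas' lemma now provides the $d_j$. □

**Theorem 3.2.** *Let $f_1,\dots,f_n$ range over the functions $\sum_{l=1}^p\varphi_l(\langle a_l,\cdot\rangle)$ with convex $\varphi_l:\mathbb R\to\mathbb R$, and let $x$ and $\epsilon>0$ be arbitrary.*

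(i) *The supremum of the cost is $\min\{n,p+r\}$. In particular, it is $\min\{n,2m\}$ for separable functions.*

(ii) *If all the ridge terms are required to be 1-balanced at $x$, the supremum is $\min\{n,r\}$.*

*Proof. Upper bounds.* The bound $n$ comes from (2). For the other bounds we may assume (7). Fix an integer $H\ge1$ and put $h=1/H$. Attach to each $i$ two infinite queues, with entries

$$\big(\beta_i(kh)-\beta_i((k-1)h)\big)b_i\quad\text{and}\quad\big(\alpha_i(kh)-\alpha_i((k-1)h)\big)b_i,\qquad k=1,2,\dots$$

The entries of one queue lie on one ray and have nonincreasing lengths. The difference $\sigma_i(kh,d)-\sigma_i(0,d)$ is the sum of $\langle w,d\rangle^+$ over the first $k$ entries $w$ of both queues. At most one of the two queues contributes to this sum.

We perform $H$ rounds. In each round we remove the current heads of some queues, chosen so that the sum of the corresponding segments $[0,w]$ contains all current heads. This sum then contains all remaining entries as well. By Lemma 3.1(i), a round need involve at most $B=p+r$ indices $i$.

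In case (ii), the two queues of each $i$ are negatives of each other. We choose among the heads a basis of their span with largest absolute determinant, and remove both heads of each corresponding index. By Cramer's rule, $B=r$ indices then suffice.

Let $t_i$ be $h$ times the number of rounds involving $i$. Then $\sum_it_i\le B$, and

$$\sigma(t,d)-\sigma(0,d)\ge\sum_{w\text{ removed}}\langle w,d\rangle^+ .$$

Fix $d$, and let $s\in h\mathbb Z^n_+$ satisfy $\sum_is_i\le1$. Then $\sigma(s,d)-\sigma(0,d)=\sum_{w\in W}\langle w,d\rangle^+$ for some collection $W$ of at most $H$ queue entries. Suppose that exactly $q$ of these are never removed. At most $H-q$ rounds remove a member of $W$, so at least $q$ rounds remove none. In each of these rounds, the sum of $\langle w,d\rangle^+$ over the removed entries is at least $\langle w',d\rangle^+$ for every entry $w'$ that is never removed. Therefore $\sigma(t,d)\ge\sigma(s,d)$.

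Let $H\to\infty$ along a subsequence on which $t$ converges. By continuity the limit satisfies (6), so the cost is at most $B$.

*Lower bounds.* Let $q=\min\{n,p+r\}$, $x=0$ and $0<\eta<1$. With the vectors of Lemma 3.1(ii), put

$$f_i(z)=(\eta^i\langle v_i,z\rangle-1)^+\quad(i\le q),\qquad f_i=0\quad(i>q).\tag{8}$$

By (5), $\sigma_i(t,d)=\min\{t,1\}\,\eta^i\langle v_i,d\rangle^+$ for $i\le q$. If $t$ is admissible, then (6) at $d_j$ gives

$$\eta^j\le\eta^jt_j+\sum_{j<i\le q}\eta^i\langle v_i,d_j\rangle^+ .$$

Thus $t_j\ge1-O(\eta)$ for all $j\le q$, and letting $\eta\to0$ proves (i).

For (ii), relabel so that $a_1,\dots,a_r$ are independent. Take $x=0$, $f_i=\langle a_i,\cdot\rangle^2$ for $i\le\min\{n,r\}$, and $f_i=0$ otherwise. Testing (6) on a dual basis gives $t_i\ge1$ for all $i\le\min\{n,r\}$. □

For $n=p$, the functions (8) use each direction once. So with one loss per direction, the total tolerance $n\epsilon$ in (2) is optimal in the worst case for *every* system of pairwise non-parallel directions.

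Symmetry alone gives no bound like (ii) without the ridge structure.

**Example 3.3.** Let $d_1,\dots,d_n\in\mathbb R^2$ be pairwise non-parallel unit vectors, and choose $\eta>0$ with $(1+\eta)|\langle d_i,d_j\rangle|\le1$ for $i\neq j$. The functions

$$f_i(z)=\max\{\|z\|,\ (1+\eta)|\langle d_i,z\rangle|-1\}$$

are even. At $x=0$, formula (5) gives $\sigma_i(t,d_j)=1$ for $i\ne j$, and $\sigma_j(t,d_j)=1+\eta\min\{t,1\}$. Hence (6) forces $t_j\ge1$ for every $j$, and the cost is $n$.

## 4. Balanced Losses and a Rank Inequality

By Theorem 3.2, the cost is unbounded for $m\ge2$ when neither the directions nor the losses are restricted. We now leave the directions free and restrict the losses. Put

$$\psi(s)=\max\{s,-s/\kappa\}.$$

Call a real square matrix $M$ *$\kappa$-dominant* if, for every $j$,

$$M_{jj}=1,\qquad\sum_{l\ne j}M_{jl}^+\le1,\qquad\sum_{l\ne j}M_{jl}^-\le\kappa .$$

Principal submatrices inherit this property. Let $N(m,\kappa)$ be the largest order of a $\kappa$-dominant matrix of rank at most $m$. The Fan–Hoffman inequality $\operatorname{rank}M\ge\sum_j\big(|M_{jj}|/\sum_l|M_{jl}|\big)$ from [5] gives $N(m,\kappa)\le m(\kappa+2)$.

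**Lemma 4.1.** *If each $f_i$ is a finite sum of ridge functions that are $\kappa$-balanced at $x$, then the cost is at most $4N(m,\kappa)$.*

*Proof.* Assume (7), and write $N_0=N(m,\kappa)$. For each $d\in\mathbb R^m$, choose $t^d\in\Delta$ maximizing $\sigma(\cdot,d)$. For a finite set $S\subset\mathbb R^m$, let $t^S$ be the coordinatewise maximum of the $t^d$ with $d\in S$, and let $t^\emptyset=0$. Then $\sum_it_i^S\le|S|$.

Say that $S$ *serves* $d$ if $\sigma(t^S,d)\ge\sigma(t^d,d)$. A set serves its own members, and enlarging a set preserves service. Call $S$ *irredundant* if no $d\in S$ is served by $S\setminus\{d\}$.

*Step 1: an irredundant set $S=\{d_1,\dots,d_N\}$ has $N\le N_0$.* We may assume $N\ge2$. Put $T=t^S$. Partition $\{1,\dots,n\}$ into possibly empty sets $I_1,\dots,I_N$ such that $t_i^{d_j}=T_i$ for $i\in I_j$. For $i\in I_j$, put $T_i'=\max_{l\ne j}t_i^{d_l}$.

By (7) and balance, $\partial_{T_i}f_i(x)=\partial_{T'_i}f_i(x)+J_i$, where $J_i$ is a segment with $0\in J_i$ and $-J_i\subseteq\kappa J_i$. With $Y_j=\sum_{i\in I_j}J_i$, we have

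$$Z(t^{S\setminus\{d_j\}})=Z(T')+\sum_{l\ne j}Y_l,\qquad Z(t^{d_j})\subseteq Z(T')+Y_j .$$

Irredundancy therefore gives

$$0\le\sum_{l\ne j}\sigma_{Y_l}(d_j)<\sigma_{Y_j}(d_j).$$

Choose $u_j\in Y_j$ with $\langle u_j,d_j\rangle=\sigma_{Y_j}(d_j)$. Since $Y_l$ contains $u_l$ and $-u_l/\kappa$, we have $\sigma_{Y_l}(d_j)\ge\psi(\langle u_l,d_j\rangle)$. Hence the matrix $M_{jl}=\langle u_l,d_j\rangle/\langle u_j,d_j\rangle$ is $\kappa$-dominant. Its rank is at most $m$, so $N\le N_0$.

*Step 2: construction of the tolerances.* Let $D\subset\mathbb R^m$ be finite and nonempty. Draw $2N_0$ independent samples from an arbitrary distribution on $D$. The samples that are not served by the remaining samples are distinct and form an irredundant set, so there are at most $N_0$ of them. By symmetry, the first $2N_0-1$ samples serve the last with probability at least $1/2$.

The minimax theorem for finite games now gives a random set $S\subseteq D$, with $|S|<2N_0$, that serves each $d\in D$ with probability at least $1/2$. Put $t=2\,\mathbb E\,t^S$. Then $\sum_it_i\le4N_0$, and for each $d\in D$,

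$$t\ge\mathbb E[\,t^S\mid S\text{ serves }d\,]$$

coordinatewise. Monotonicity and concavity give $\sigma(t,d)\ge\sigma(t^d,d)$ for all $d\in D$.

Each of these inequalities defines a closed subset of the compact set $\{t\ge0:\sum_it_i\le4N_0\}$. By the finite intersection property, one $t$ in this set satisfies (6). □

We next bound $N(m,\kappa)$, starting with an estimate suited to large $m$. Below, $I$ denotes mutual information and $\mathrm{KL}$ relative entropy; see [4] for their standard properties.

**Lemma 4.2.** *For $\kappa>1$ we have $N(m,\kappa)\le336\,m\kappa/\log\kappa$.*

*Proof.* Let $M$ be $\kappa$-dominant of order $N$, with rows $M_j$ and row space $E$ of dimension $k\le m$. The function $\Psi(y)=\sum_l\psi(y_l)$ is sublinear and positive away from $0$. Each row satisfies $\sum_{l\neq j}\psi(M_{jl})\le2$ and $\Psi(M_j)\le3$.

Put $\tau=1/(84\kappa)$ and $\lambda=k/(3\tau N)$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $\tau$. Let $U$ be an independent random vector in $E$ with density proportional to $e^{-\lambda\Psi}$. Homogeneity gives $\mathbb E\Psi(U)=k/\lambda=3\tau N$. Set

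$$X=\sum_j\xi_jM_j,\qquad Y=X+U.$$

The information $I(\xi;Y)$ is at most the mean relative entropy of the law of $Y$ given $\xi$ with respect to any fixed law. Taking the law of $U$, we obtain

$$I(\xi;Y)\le\lambda\,\mathbb E[\Psi(X+U)-\Psi(U)]\le\lambda\,\mathbb E\Psi(X)\le k.\tag{9}$$

For a lower bound, write $Y_l=\xi_l+R_l$, where $R_l=U_l+\sum_{j\ne l}\xi_jM_{jl}$ is independent of $\xi_l$. By sublinearity, $\sum_l\mathbb E\psi(R_l)\le5\tau N$. So at least $N/2$ indices $l$ satisfy $\mathbb E\psi(R_l)\le10\tau$. For these, Markov's inequality gives

$$\mathbb P(R_l\ge\tfrac12)\le20\tau,\qquad\mathbb P(R_l\le-\tfrac12)\le20\tau\kappa<\tfrac12 .$$

Thus $a=\mathbb P(Y_l\ge\frac12\mid\xi_l=1)$ is at least $\frac12$, while $b=\mathbb P(Y_l\ge\frac12)$ is at most $21\tau$. By data processing,

$$I(\xi_l;Y)\ge\tau\,\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\ge\tau\Big(a\log\frac1b-\log2\Big)\ge\frac\tau2\log\frac1{84\tau}=\frac\tau2\log\kappa .$$

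As the $\xi_l$ are independent, $I(\xi;Y)\ge\sum_lI(\xi_l;Y)\ge\frac14N\tau\log\kappa$. Comparison with (9) proves the lemma. □

**Theorem 4.3.** *There is an absolute constant $C$ such that $N(m,\kappa)\le C\,\Phi(m,\kappa)$ for all $m\ge2$ and $\kappa\ge2$.*

*Proof.* Let $M$ be $\kappa$-dominant of rank at most $m$, and put $\nu_j=\sum_lM_{jl}^-$. Fix $\nu\ge8$, and suppose that $J=\{j:\nu/2<\nu_j\le\nu\}$ has $q\ge1$ elements. We claim that

$$q\le32A^m\,(2+8\nu/q)^{(m-2)/2}.\tag{10}$$

For $j\in J$, the entries of the row $M_j$ have sum in $[-\nu,-\nu/4]$. Multiply this row by a factor in $[1,4]$ to obtain a vector $y^j$ whose entries sum to $-\nu$. The polytope $P=\operatorname{co}\{y^j:j\in J\}$ lies in an affine hyperplane of the row space, so $\dim P\le m-1$. Every $y\in P$ satisfies

$$\sum_ly_l^+\le8,\qquad\sum_ly_l^-\le\nu+8\le2\nu.$$

Let $g$ be the centroid of $P$ in its affine hull. At least $q/2$ indices $l\in J$ satisfy $g_l\ge-4\nu/q$. Apply Lemma 2.2 with $\gamma=q/(2q+8\nu)$, taking $P'=P$ if $P$ is a point. The resulting polytope $P'$ has at most $A^m\gamma^{-(m-2)/2}$ vertices.

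For each of these indices $l$, the point $\gamma g+(1-\gamma)y^l\in P'$ has $l$-th coordinate at least $1-\gamma-4\gamma\nu/q=\frac12$. So some vertex of $P'$ has $l$-th coordinate at least $\frac12$. Since $P'\subseteq P$, a vertex has at most 16 such coordinates. This proves (10).

*The case $m=2$.* By (10), each class with $\nu=\kappa,\kappa/2,\dots$ and $\nu\ge8$ has at most $32A^2$ members. The remaining indices define an 8-dominant principal submatrix, whose order is bounded by Lemma 4.2. The total is $O(\log\kappa)$.

*The case $m\ge3$, $\kappa<e^m$.* Here $\kappa\le e^2\kappa^{1-2/m}$, so Lemma 4.2 suffices.

*The case $m\ge3$, $\kappa\ge e^m$.* Consider the classes with $\nu=\kappa,\kappa/2,\dots$ and $\nu\ge e^m$. The principal submatrix on such a class is $\nu$-dominant, so Lemma 4.2 gives $q\le336\nu$. Then (10) yields

$$q^{m/2}\le32A^m(680\nu)^{(m-2)/2}.$$

Hence $q\le C'\nu^{1-2/m}$ with $C'$ absolute. Since $1-2/m\ge1/3$, these bounds sum to at most an absolute multiple of $\kappa^{1-2/m}$. The remaining indices define an $e^m$-dominant principal submatrix. By Lemma 4.2, its order is at most $336e^m\le336e^2\kappa^{1-2/m}$. □

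**Theorem 4.4.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge2$ and $\kappa\ge2$.*

(i) *If $f_1,\dots,f_n$ are finite sums of ridge functions on $\mathbb R^m$ that are $\kappa$-balanced at $x$, then the cost is at most $C\,\Phi(m,\kappa)$ for every $\epsilon>0$. This applies at every $x$ when all losses have condition number at most $\kappa^2$.*

(ii) *There is a finite family of ridge functions on $\mathbb R^m$, all with the same loss of condition number $\kappa^2$, whose cost at $x=0$, $\epsilon=1$ is at least $c\,\Phi(m,\kappa)$.*

*Proof.* Part (i) follows from Lemmas 2.1 and 4.1 and Theorem 4.3.

For (ii), suppose that $u_1,\dots,u_n,d_1,\dots,d_n\in\mathbb R^m$ satisfy

$$\langle u_l,d_l\rangle=1,\qquad\sum_{j\ne l}\psi(\langle u_l,d_j\rangle)\le1\qquad(1\le l\le n).\tag{11}$$

Put $f_l=\frac14\psi(\langle u_l,\cdot\rangle)^2$. The loss $\psi^2/4$ has condition number $\kappa^2$. At $x=0$, formula (5) gives $\sigma_l(t,d)=\sqrt t\,\psi(\langle u_l,d\rangle)$. If $t$ is admissible, then (6) at $d_j$ gives $\sum_l\sqrt{t_l}\,\psi(\langle u_l,d_j\rangle)\ge1$. Summing over $j$ and using (11), we obtain

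$$\sum_l\sqrt{t_l}\ge n/2.\tag{12}$$

By the Cauchy–Schwarz inequality, the cost is at least $n/4$. It remains to satisfy (11) with $n$ of order $\Phi(m,\kappa)$.

*The case $m=2$.* Take

$$n=\max\{1,\lfloor\log_{25}(12\kappa)\rfloor\},\qquad u_l=(5^l,25^l),\qquad d_j=(2\cdot5^{-j},-25^{-j}).$$

Then $\langle u_l,d_j\rangle=2\cdot5^{l-j}-25^{l-j}$. For $n\ge2$ and fixed $l$, the terms with $j>l$ are positive and sum to at most $1/2$. The terms with $j<l$ are negative, with total absolute value at most $25^n/24\le\kappa/2$. Hence (11) holds.

*The case $m\ge3$.* Put

$$b=\min\{m,\,2+\lceil\log\kappa\rceil\},\qquad q=\max\{1,\lfloor(\kappa/4)^{1-2/b}\rfloor\},\qquad\rho=q^{-1/(b-2)}.$$

Then $b\ge3$ and $q\ge\kappa^{1-2/b}/8$. A maximal $\rho$-separated subset of the unit sphere of $\mathbb R^{b-1}$ projects to a $\rho$-net of the unit ball of $\mathbb R^{b-2}$. Comparing volumes shows that it has at least $\rho^{-(b-2)}=q$ points. Choose $q$ of them, $\theta_1,\dots,\theta_q$, and define in $\mathbb R^b$

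$$u_l=(\theta_l,1),\qquad d_j=(2\rho^{-2}\theta_j,\ 1-2\rho^{-2}).$$

Then $\langle u_l,d_j\rangle=1-\|\theta_l-\theta_j\|^2/\rho^2$, which lies in $[-4\rho^{-2},0]$ for $j\ne l$. The sum in (11) is empty if $q=1$, and is at most $4q^{b/(b-2)}/\kappa\le1$ otherwise.

Place $\lfloor m/b\rfloor$ copies of this system in mutually orthogonal coordinate subspaces of $\mathbb R^m$. Then (11) holds with

$$n=\lfloor m/b\rfloor q\ge\frac{m}{16b}\,\kappa^{1-2/b}.$$

If $b=m$, then $1+m/\log\kappa\le7$, so $n\ge\Phi(m,\kappa)/112$. If $b<m$, then $\log\kappa\le b\le6\log\kappa$. In that case $n\ge m\kappa/(96e^2\log\kappa)$, while $\Phi(m,\kappa)\le2m\kappa/\log\kappa$. □

Together with Lemma 4.1, part (ii) shows that the rank inequality of Theorem 4.3 is also sharp up to an absolute constant.

## 5. Optimality Conditions with Fixed Tolerances

The optimality condition of [9, Theorem 4.3] gives the full tolerance to each of the $n$ constraints. For given multipliers, Theorem 3.2 determines the total tolerance needed if the choice is to be independent of the objective.

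**Corollary 5.1.** *Let $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ be separable and convex, let $g_i(a)\le0$ for all $i$, and let $\lambda\in\mathbb R^n_+$ and $\epsilon>0$. There are $\epsilon_i\ge0$ with $\sum_i\epsilon_i\le\min\{n,2m\}\,\epsilon$ such that, for every convex $g_0:\mathbb R^m\to\mathbb R$,*

$$0\in\partial g_0(a)+\partial_\epsilon\Big(\sum_i\lambda_ig_i\Big)(a)\quad\Longrightarrow\quad0\in\partial g_0(a)+\sum_i\partial_{\epsilon_i}(\lambda_ig_i)(a).$$

*No constant smaller than $\min\{n,2m\}$ works for all such data.*

*Proof.* Apply Theorem 3.2 to $f_i=\lambda_ig_i$. Conversely, the implication for all linear $g_0$ is exactly (3). The functions (8), with $a=0$ and $\lambda_i=1$, therefore show sharpness. □

Recall that $y\in\partial_\epsilon f(x)$ means that $x$ is an ϵ-minimizer of $f-\langle y,\cdot\rangle$. With admissible tolerances, the test $y\in\sum_i\partial_{\epsilon_i}f_i(x)$ accepts every such $y$. One might hope that the test is much more accurate than its total tolerance suggests. To measure this, define the *accuracy factor* as the infimum of those $F\ge0$ for which some tolerances satisfy

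$$\partial_\epsilon f(x)\subseteq\sum_i\partial_{\epsilon_i}f_i(x)\subseteq\partial_{F\epsilon}f(x).\tag{13}$$

**Theorem 5.2.**

(i) *In the setting of Theorem 3.2(i), the supremum of the accuracy factor lies between $\min\{n,p+r-1\}$ and $\min\{n,p+r\}$.*

(ii) *Let $m\ge3$ and $\kappa\ge2$. Over all finite families of ridge functions on $\mathbb R^m$ whose losses have condition number at most $\kappa^2$, the supremum of the accuracy factor lies between two positive absolute multiples of $\Phi(m,\kappa)$.*

*Proof.* By (1), the accuracy factor is at most the cost. This gives both upper bounds.

(i) Let $q=\min\{n,p+r-1\}$ and $x=0$. With the vectors of Lemma 3.1(ii), take

$$f_i(z)=(\eta^i\langle v_i,z\rangle-1)^++(\langle v_1,z\rangle-1)^+\qquad(2\le i\le q+1),$$

together with $n-q$ zero functions. Suppose that tolerances $t$ satisfy (13). For $j\ge2$, the second term of $f_i$ vanishes on the ray through $d_j$. The argument following (8) therefore gives $t_j\ge1-O(\eta)$ for $2\le j\le q+1$. Consequently $\sigma(t,d_1)\ge q-O(\eta)$.

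By (1), applied to the individual ridge terms, the support function of $\partial_Ff(0)$ at $d_1$ is at most $F+O(\eta)$. Hence $F\ge q-O(\eta)$, and we let $\eta\to0$.

(ii) Use the family constructed in Theorem 4.4(ii). Let $e$ be the sum of the last coordinate vectors of its blocks, so that $\langle u_l,e\rangle=1$ for every $l$. If $t$ satisfies (13), then (12) gives $\sigma(t,e)=\sum_l\sqrt{t_l}\ge n/2$. Since $f(se)=ns^2/4$ for $s>0$, the support function of $\partial_Ff(0)$ at $e$ equals $\sqrt{nF}$. Hence $F\ge n/4$, which is at least a positive absolute multiple of $\Phi(m,\kappa)$. □
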